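\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\dv}{div}
\newcommand{\baro}{\par\medskip\hrule\medskip}

\title{What Directional Metropolis-Hastings Accelerates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directional Metropolis-Hastings (DMH) and the related Hop kernel stretch a
normal proposal along the gradient of the target $f$. We ask which functions
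of the state are accelerated by the stretch. For smooth log-concave product
targets in high dimension, we find the limiting autocorrelations of all smooth
additive statistics. Exactly one of them, up to scaling, decorrelates in a
bounded number of steps. It is $\Delta f/f$, which is an affine function of
$\log f$ only for normal targets. The others relax on a slower time scale,
with the variance that a Langevin diffusion has after the best multiple of
$\Delta f/f$ is subtracted as a control variate. For non-normal targets, no
tuning decorrelates $\log f$ in fewer than order $d^{1/3}$ steps, or order
$d^{1/2}$ steps without drift, and both exponents are sharp. The results cover
the critical scaling of Hop, which its existing limit theorem excludes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Metropolis-Hastings algorithm for a density $f=e^{-U}$ on $\real^d$ draws
$y$ from a proposal density $q(x,\cdot)$ and accepts it with probability
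$1\wedge e^{R(x,y)}$, where
\[
R(x,y)=\log\frac{f(y)q(y,x)}{f(x)q(x,y)} .
\]
Gradient information usually enters through the mean of $q$.
\citet{MJ} put it in the covariance as well. Write $V=\nabla U$ and
$g=V/\|V\|$, and consider the proposal
\begin{equation}\label{eq:prop}
\mathrm{N}_d\Big(x-hV(x),\;c_x^2\,\big[tI_d+(s-1)g(x)g(x)^T\big]\Big),
\qquad t>0,\quad t+s-1>0 .
\end{equation}
The choice $c_x=1$ is their \emph{directional Metropolis-Hastings} (DMH).
A similar covariance appears earlier in \citet{AK}. The choice $h=0$,
$c_x\propto1/\|V(x)\|$ is the \emph{Hop} kernel of \citet{LS}.

When $s>1$ is fixed and $t$ is small, the proposal makes one long move, across
the contours of $f$, and $d-1$ short ones. The long direction changes with
the state, so it is not obvious which functions of the state benefit. The
natural guess is $\log f$, and Hop was designed to mix this function. We show
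that for product targets the guess is right only in the normal case. What the
long move equilibrates is
\[
\frac{\Delta f}{f}=\|\nabla U\|^2-\Delta U .
\]
In statistical physics this quantity measures the departure of the
configurational temperature from one \citep{Butler}. In Monte Carlo it is one
of the control variates of \citet{AC} and \citet{Mira}. We prove that the
stretch has exactly the effect of this control variate with its optimal
coefficient, although the algorithm never evaluates a second derivative.

The closest earlier result is Theorem~2 of \citet{LS}. It gives the limit of
a single Hop step on product targets when their parameter $\lambda$ is
$o(d^{1/2})$, which here means $s\to1$. They note that the asymptotics break
down when $\lambda$ is of order $d^{1/2}$, and they recommend increasing
$\lambda$ until this begins to happen. We treat that critical regime, with or
without drift, and follow the chain over its whole relaxation time. The
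classical limits of \citet{RGG} and \citet{RR} concern one coordinate under
an isotropic proposal. The log-density of normal targets is followed in
\citet{CRR}, and empirical means under the random walk sampler in
\citet{JLM}. The general scaling theorems of \citet{VK} and \citet{DSZ}
assume that the proposal factorizes over coordinates, which \eqref{eq:prop}
does not.

Section~\ref{sec:kernel} constructs the limiting objects, and
Section~\ref{sec:limits} states the limit theorems. Section~\ref{sec:examples}
works out two examples, and Section~\ref{sec:tuning} treats arbitrary tuning.
The longer proofs are in the appendices.

\section{Construction of the Limiting Kernel}
\label{sec:kernel}

Throughout, $U(x)=\sum_{i=1}^du(x_i)$, where $\nu(dx)=e^{-u(x)}dx$ is a
probability measure on $\real$. We assume that $u$ is smooth, that $u''>0$,
and that each derivative of $u$ of order at least two is bounded. Then $\nu$
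has all moments and satisfies a Poincar\'e inequality. All chains start from
their stationary distribution.

Let $\cP$ be the class of smooth functions on $\real$ which, together with
each derivative, grow at most polynomially. For $\phi\in\cP$ define the
\emph{additive statistic}
\[
S_\phi(x)=d^{-1/2}\sum_{i=1}^d\{\phi(x_i)-\nu(\phi)\} .
\]
Let $L\phi=\phi''-u'\phi'$ be the Langevin generator, and put
\[
\zeta=-Lu=u'^2-u'',\qquad v=\nu(\zeta^2),\qquad \cI=\nu(u'^2)=\nu(u'') .
\]
Thus $-S_u$ is the centred and scaled log-density, and
$S_\zeta=d^{-1/2}\Delta f/f$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\nu(\phi\zeta)=\nu(\phi'u')=\nu(\phi''),\qquad\phi\in\cP .
\end{equation}
In particular $\nu(\zeta)=0$ and $\nu(u\zeta)=\cI$, so $v>0$.

To treat DMH and Hop together, take $c_x=(\sqrt{d\cI}/\|V(x)\|)^\theta$ with
$\theta\in\{0,1\}$. We let $d\to\infty$ with
\begin{equation}\label{eq:scale}
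t=\ell d^{-\gamma},\qquad h=t/2-bd^{-1/2},
\end{equation}
where $s>1$, $\ell>0$, $b\in\real$ and $1/3<\gamma<1$ are fixed. The Langevin
drift is $b=0$. The driftless algorithm, which for $\theta=1$ is Hop at its
critical scaling, is $\gamma=1/2$ and $b=\ell/2$. Define
\[
\tau^2=(s-1)/\cI,\qquad \kappa=\theta\,\nu(u'^2u'')/\cI,\qquad
\beta^2=2\nu\big((u''-\kappa)^2\big).
\]
The limiting kernel $K$ acts on the real line as follows.

\baro
\noindent One step of $K$ from the state $w$
\begin{enumerate}
\item Draw $A\sim\mathrm N(b,\tau^2)$ and $N\sim\mathrm N(0,1)$ independently.
\item Move to $w+vA$ with probability $1\wedge e^{\mathcal R}$, and otherwise
stay at $w$, where
\[
\mathcal R=-Aw+\beta AN-\tfrac12(v+\beta^2)A^2-2bA/\tau^2 .
\]
\end{enumerate}
\baro

This is a Metropolis-Hastings step whose log ratio is observed with normal
noise and corrected as in the penalty method of \citet{CD}. Let $a(w)$ be its
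acceptance probability from $w$, and let $\alpha=Ea(W)$ for
$W\sim\mathrm N(0,v)$.

\begin{lemma}\label{lem:basic}
(i) The kernel $K$ is reversible for $\mathrm N(0,v)$, and neither $1$ nor
$-1$ is an eigenvalue of $K$ on mean-zero functions. The function $a$ is
$C^1$, Lipschitz and bounded away from zero.

(ii) The function $u-\nu(u)$ is a multiple of $\zeta$ if and only if $\nu$
is normal.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

For the slow time scale, let $\cH$ be the orthogonal complement of
$\{1,\zeta\}$ in $L^2(\nu)$, and let $\Pi$ be the orthogonal projection onto
$\cH$. Let $\Lambda$ be the self-adjoint operator on $\cH$ associated with
the closed form $\nu(\psi'^2)$, $\psi\in H^1(\nu)\cap\cH$. On $\cP\cap\cH$ it
equals $-\Pi L$. By the Poincar\'e inequality it has a bounded inverse.

\section{Scaling Properties of DMH}
\label{sec:limits}

Let $(X_k)$ be the chain with proposal \eqref{eq:prop}, scaled as in
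\eqref{eq:scale}. Over a bounded number of steps, $S_\zeta$ moves
autonomously and the statistics orthogonal to it are frozen.

\begin{theorem}\label{thm:fast}
The acceptance rate tends to $\alpha$. For every $n$ and $\psi\in\cP\cap\cH$,
\[
\big(S_\zeta(X_k),S_\psi(X_k)\big)_{0\le k\le n}
\xrightarrow{\ \mathcal D\ }(W_k,\Xi)_{0\le k\le n},
\]
with convergence of all moments. Here $(W_k)$ is a stationary chain with
kernel $K$, and $\Xi\sim\mathrm N(0,\nu(\psi^2))$ is independent of it.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

The autocorrelation of the log-density therefore falls to a plateau:
\begin{equation}\label{eq:plateau}
\lim_{n\to\infty}\lim_{d\to\infty}\Corr\{\log f(X_0),\log f(X_n)\}
=1-\frac{\cI^2}{v\Var_\nu(u)} .
\end{equation}
By Lemma~\ref{lem:basic}, the plateau is positive unless $\nu$ is normal. Our
main result describes the decay that follows.

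\begin{theorem}\label{thm:slow}
For every $\phi\in\cP$ and $T>0$,
\[
\lim_{d\to\infty}\Cov\big\{S_\phi(X_0),S_\phi(X_{\lfloor T/t\rfloor})\big\}
=\nu\big(\Pi\phi\cdot e^{-\alpha T\Lambda/2}\,\Pi\phi\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

To measure Monte Carlo error, put $n=\lfloor T/t\rfloor$ and
\[
\mathcal V(\phi)=\lim_{T\to\infty}\lim_{d\to\infty}
T\,\Var\Big\{\frac1n\sum_{k<n}S_\phi(X_k)\Big\}.
\]
For centred $\phi$ write $\|\phi\|_{-1}^2=\nu(\phi\,(-L)^{-1}\phi)$. A Langevin
diffusion run at the same speed has generator $\alpha L/2$ in each
coordinate, and its asymptotic variance for $S_\phi$ is
$(4/\alpha)\|\phi\|_{-1}^2$.

\begin{corollary}\label{cor:cv}
For every centred $\phi\in\cP$,
\[
\mathcal V(\phi)=\frac4\alpha\min_{c\in\real}\|\phi-c\zeta\|_{-1}^2
=\frac4\alpha\Big\{\|\phi\|_{-1}^2-\frac{\Cov_\nu(\phi,u)^2}{\cI}\Big\}.
\]
\end{corollary}

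\begin{proof}
Theorem~\ref{thm:slow} and dominated convergence give
$\mathcal V(\phi)=(4/\alpha)\nu(\Pi\phi\,\Lambda^{-1}\Pi\phi)$. Let
$\hat\phi=(-L)^{-1}\phi$. By \eqref{eq:ibp},
\[
\nu(\Pi\phi\,\Lambda^{-1}\Pi\phi)
=\sup_{\psi:\,\nu(\psi'u')=0}\{2\nu(\hat\phi'\psi')-\nu(\psi'^2)\}
=\min_c\nu\big((\hat\phi'-cu')^2\big).
\]
Now use $-L(\hat\phi-cu)=\phi-c\zeta$ and $\nu(\hat\phi'u')=\Cov_\nu(\phi,u)$.
\end{proof}

The minimum is the criterion by which \citet{Brosse} choose control variate
coefficients for Langevin samplers. Here the plain ergodic average attains
it, for all $\phi$ at once and with no coefficient to estimate. At a given
speed $\alpha t$, the stretch helps precisely the statistics that are
correlated with $\log f$. It helps each by a finite factor, unless $\phi$ is
a multiple of $\zeta$.

\section{Examples}
\label{sec:examples}

For the standard normal distribution, $\zeta=x^2-1$. The operator $\Lambda$
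has the Hermite eigenvalues $1,3,4,\dots$, so the stretch removes the
eigenvalue $2$ and changes no other.

For the logistic distribution, let $y\in(0,1)$ be the value of the
distribution function. Then $u=-\log\{y(1-y)\}$, $u'=2y-1$ and
$u''=2y(1-y)$. Hence $\Var_\nu(u)=4-\pi^2/3$, and
\[
\|u-\nu(u)\|_{-1}^2=\int_0^1\Big\{\frac{\log(1-y)}{y}-\frac{\log y}{1-y}\Big\}^2dy
=\frac{2\pi^2}3-4\sum_{k\ge1}k^{-3}=1.7715\ldots
\]
Corollary~\ref{cor:cv} subtracts $3(4-\pi^2/3)^2=1.5128\ldots$ from this
number. Table~\ref{tab} collects the constants.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Target & $\cI$ & $v$ & $\beta^2$, $\theta=0$ & $\beta^2$, $\theta=1$
& Plateau & Gain\\
\hline
Normal & $1$ & $2$ & $2$ & $0$ & $0$ & $\infty$\\
Logistic & $1/3$ & $1/5$ & $4/15$ & $2/25$ & $0.218$ & $6.85$\\
\hline
\end{tabular}
\caption{The plateau is \eqref{eq:plateau}. The gain is the Langevin variance
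for the log-density divided by $\mathcal V(u)$.}
\label{tab}
\end{table}

\citet{LS} ran Hop with $\nu$ proportional to a logistic density times a
normal density. In their i.i.d.\ examples, the best effective sample size of
$\log f$ at $d=250$ was between $0.61$ and $0.75$ of its value at $d=10$.
Those targets satisfy our assumptions. The next section shows that such slow
deterioration cannot persist as $d$ grows.

\section{An Extension to Arbitrary Tuning}
\label{sec:tuning}

\subsection{A lower bound for the log-density}

No tuning outside \eqref{eq:scale} removes the plateau. Call an
$f$-reversible chain \emph{directional} if its transition can be written
\begin{equation}\label{eq:dir}
X_1=X_0-HV(X_0)+\varsigma Z,
\end{equation}
where $Z\sim\mathrm N_d(0,I_d)$ is independent of $X_0$, and the real random
variables $H,\varsigma$ may depend in any way on $X_0$, $Z$ and further
randomness. A rejection is $H=\varsigma=0$. Every Metropolis-Hastings chain
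with proposal \eqref{eq:prop} is directional. Let ACT denote the integrated
autocorrelation time, that is, the asymptotic variance divided by the
stationary variance.

\begin{theorem}\label{thm:all}
Suppose that $\nu$ is not normal. There are $c>0$ and $d_0$, depending only
on $u$, such that every directional chain in dimension $d\ge d_0$ satisfies
\[
\Corr\{\log f(X_0),\log f(X_{2n})\}\ge c\quad\text{for all }n\le cd^{1/3},
\qquad \mathrm{ACT}(\log f)\ge cd^{1/3}.
\]
For the proposal \eqref{eq:prop} with $h=0$, any $t,s$ and any positive
function $c_x$, both statements hold with $d^{1/2}$ in place of $d^{1/3}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

By Theorem~\ref{thm:slow}, the correlation decays on the scale $d^\gamma$ for
every $\gamma\in(1/3,1)$, and on the scale $d^{1/2}$ with $h=0$. So neither
exponent for the decorrelation time can be increased.

\subsection{Tuning by the acceptance rate}

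The adaptive scheme of \citet{MJ} steers towards a prescribed acceptance
rate. For the driftless algorithm, Corollary~\ref{cor:cv} shows that
$\mathcal V(\phi)/t$ depends on $(\ell,s)$ only through the speed
$\ell\alpha$. This speed has no maximizer, so there is no analogue of the
$0.234$ rule.

\begin{proposition}\label{prop:tune}
Let $\gamma=1/2$, $h=0$ and $J=v+\beta^2$. Then
\[
\sup_{\ell>0,\,s>1}\ell\alpha=\frac{8}{\pi\sqrt{eJ}} .
\]
The supremum is not attained. It is approached if and only if $\tau\to\infty$
and $\ell/\tau\to2$, in which case $\alpha\to0$.
\end{proposition}

\begin{proof}
Let $p$ and $\varphi$ be the densities of $\mathrm N(\ell/2,\tau^2)$ and
$\mathrm N(0,1)$. Since $\beta N-W\sim\mathrm N(0,J)$,
\begin{align*}
\alpha&=\iint\min\{p(y)\varphi(x+\sqrt Jy/2),\,p(-y)\varphi(x-\sqrt Jy/2)\}\,dx\,dy\\
&=p(0)\iint\varphi(x)\exp\Big\{-\frac{y^2}{2\tau^2}-\frac{Jy^2}8
-\frac{|y|}2\Big|\sqrt Jx-\frac\ell{\tau^2}\Big|\Big\}\,dx\,dy .
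\end{align*}
A convolution of symmetric unimodal functions is largest at zero, so deleting
$\ell/\tau^2$ increases the last integral. Deleting $y^2/(2\tau^2)$ then
increases it strictly, to $\int2P(N>\sqrt J|y|/2)\,dy=8/\sqrt{2\pi J}$. This
value can be approached only if $\tau\to\infty$, and it is approached if also
$\ell/\tau$ stays bounded. Finally,
$\ell p(0)=(\ell/\tau)\varphi(\ell/2\tau)$ has its unique maximum
$2/\sqrt{2\pi e}$ at $\ell/\tau=2$.
\end{proof}

\section{Concluding Remarks}

The long move of DMH is a one-dimensional sampler for $\Delta f/f$. Its
effect on every other additive statistic is that of an optimal control
variate. Normal targets are misleading test cases for such kernels, because
for them the accelerated statistic coincides with the log-density.

Our results concern stationary chains on product targets. The limit theorems
exclude the endpoint $\gamma=1/3$, where the Langevin discretization error is
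no longer negligible. In $\mathcal V$ the dimension tends to infinity before
the scaled run length does, and we have not shown that these limits commute.
Theorem~\ref{thm:all} involves no such order of limits.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

(i) The map $(w,A,N)\mapsto(w+vA,-A,N-\beta A)$ is a volume-preserving
involution. It multiplies the density of
$\mathrm N(0,v)\otimes\mathrm N(b,\tau^2)\otimes\mathrm N(0,1)$ by
$e^{\mathcal R}$, which proves reversibility. Accepted moves have a positive
density. So $KG=\pm G$ forces $G(w')=\pm G(w)$ for almost all pairs, and $G$
is constant.

Since $P(\mathcal R=0)=0$, the derivative
$a'(w)=-E[Ae^{\mathcal R};\mathcal R<0]$ is bounded and continuous. For the
lower bound on $a$, restrict to $|A|\le1$, $|N|\le1$ and $Aw\le0$.

(ii) We record a fact that is used again in Appendix~\ref{app:all}:
\begin{equation}\label{eq:ode}
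\text{if }u'''=(c_1u''+c_2)u'\text{ with }c_1>0,\text{ then $\nu$ is normal.}
\end{equation}
Indeed, $c_1u''+c_2$ is then a constant multiple of $e^{c_1u}$. It is bounded,
so it vanishes. If $u-\nu(u)=c\zeta$, then $c\ne0$ and
$u'''=(2u''-1/c)u'$, so \eqref{eq:ode} applies. The converse is immediate.
\qed

\section{Proof of Theorem~\ref{thm:fast}}
\label{app:fast}

For random variables $Q_d$, write $Q_d=O_*(e_d)$ if
$\limsup_d\|Q_d\|_p/e_d<\infty$ for every finite $p$. Write $Q_d\approx Q_d'$
if $Q_d-Q_d'=O_*(d^{-c})$ for some $c>0$. These bounds multiply, by H\"older's
inequality. By Rosenthal's inequality, a sum of $d$ centred i.i.d.\ terms of
size $O_*(e_d)$ is $O_*(\sqrt d\,e_d)$. Call an event \emph{negligible} if its
probability is $O(d^{-k})$ for every $k$. On such an event, variables of size
$O_*(d^C)$ may be ignored. Put
\[
\sigma=\sqrt t,\qquad\eta=t+d^{-1/2},\qquad\omega=\sqrt d\,\eta^2/\sigma .
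\]
The condition $1/3<\gamma<1$ says that $\omega=O(d^{-c})$ for some $c>0$. Also
$\eta\le\sigma\omega$ and $\sqrt d\,\sigma\eta\le\omega$.

Take $X\sim f$, $Z\sim\mathrm N_d(0,I_d)$ and $\xi\sim\mathrm N(0,1)$
independent. With $\sigma_X=c_X\sigma$, the proposal is
\[
Y=X+\sigma_XZ-HV(X),\qquad H=h-c_X\sqrt{s-1}\,\xi/\|V(X)\| .
\]
Set $\epsilon=\sigma_X^2/2-H$, $H'=\sigma_X^2/2+\epsilon$ and $A=b+\tau\xi$.
Define $Z'$ by
\[
X=Y+\sigma_XZ'-H'V(Y).
\]

\paragraph{Step 1: elementary expansions.}
We have $\|V(X)\|^2=d\cI+O_*(\sqrt d)$. For $d\ge2p$, the
arithmetic-geometric mean inequality and Jensen's inequality give
\[
E(\sqrt d/\|V(X)\|)^p\le E\prod_i|u'(X_i)|^{-p/d}\le\nu(|u'|^{-1/2})^{2p}<\infty .
\]
Hence $c_X^{\pm1}=1+O_*(d^{-1/2})$, $H=O_*(\eta)$ and
$\sqrt d\,\epsilon\approx A$. For $\phi\in\cP$ put
$N_\phi=d^{-1/2}\sum_i\phi(X_i)Z_i$. Then
\begin{align}
S_\phi(Y)-S_\phi(X)&=\sqrt d\,\epsilon\,\nu(\phi\zeta)+\sigma N_{\phi'}
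+O_*(\sigma\omega),\label{eq:a}\\
d^{-1/2}\sum_i\phi(Y_i)Z_i&=N_\phi+\sqrt d\,\sigma_X\nu(\phi')+O_*(\omega).
\label{eq:b}
\end{align}
For \eqref{eq:a}, expand to third order, with remainder $O_*(\sqrt d\,t^2)$.
Each term is $\sigma_X^jH^kd^{-1/2}$ times an i.i.d.\ sum, and the sum is
centred when $j$ is odd. By \eqref{eq:ibp}, the terms
$(j,k)=(0,1),(2,0),(1,0)$ give the displayed expression up to $O_*(\eta)$.
The other terms are $O_*(\sigma\eta)$ for odd $j$ and $O_*(\sqrt d\,\eta^2)$
for even $j$. For \eqref{eq:b}, expand to second order. Now the sums are
centred when $j$ is even, and the term $(1,1)$ and the remainder are
$O_*(\sqrt d\,\sigma\eta)$.

By \eqref{eq:a}, $\|V(Y)\|^2=d\cI+O_*(\sqrt d)$. Given $X$ and $\xi$, the
$Y_i$ are independent with densities at most $1/\sigma_X$. The argument above
therefore gives $\sqrt d/\|V(Y)\|=O_*(\sigma^{-2})$. The event
$\|V(Y)\|^2<d\cI/2$ is negligible, so this improves to $O_*(1)$.

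Polarization and $\|V(Y)-V(X)\|^2=O_*(dt)$ give
$V(X)\cdot V(Y)=d\cI+O_*(d\eta)$. Using $H+H'=\sigma_X^2$ and \eqref{eq:b}
with $\phi=u'$, we obtain
\begin{align*}
V(Y)\cdot Z'&=-V(Y)\cdot Z+\{HV(X)\cdot V(Y)+H'\|V(Y)\|^2\}/\sigma_X\\
&=-V(X)\cdot Z+O_*(\sqrt d\,\omega).
\end{align*}
Thus $g(Y)\cdot Z'\approx-g(X)\cdot Z$.

\paragraph{Step 2: splitting the log ratio.}
Let $\varrho=\log(c_X/c_Y)$. Separate the gradient direction from its
complement. Up to the same additive constant,
\begin{align*}
-2\log q(X,Y)&=2d\log c_X+\|Z\|^2-(g(X)\cdot Z)^2
+\frac{(\sigma g(X)\cdot Z+\sqrt{s-1}\,\xi)^2}{t+s-1},\\
-2\log q(Y,X)&=2d\log c_Y+e^{2\varrho}\{\|Z'\|^2-(g(Y)\cdot Z')^2\}\\
&\qquad+\frac{\{\sigma_Xg(Y)\cdot Z'+(h-H')\|V(Y)\|\}^2}{c_Y^2(t+s-1)} .
\end{align*}
The two fractions are $\approx(A-b)^2/\tau^2$ and $\approx(A+b)^2/\tau^2$.
By Step~1,
\[
R(X,Y)\approx R_1+R_2-2bA/\tau^2,
\]
where
\[
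R_1=U(X)-U(Y)+\tfrac12(\|Z\|^2-\|Z'\|^2),\qquad
R_2=d\varrho-\tfrac12(e^{2\varrho}-1)\|Z'\|^2 .
\]

\paragraph{Step 3: the term $R_1$.}
First replace $(\sigma_X,\epsilon)$ by deterministic values
$(\varsigma,\epsilon)$ with $\sigma/2\le\varsigma\le2\sigma$ and
$|\epsilon|\le d^{-1/2+\iota}$, where $\iota>0$ is small. Then $R_1$ is a sum
of i.i.d.\ copies of $r=u(x)-u(y)+(z^2-z'^2)/2$. Write $\delta=y-x$,
$p_+=\{u'(x)+u'(y)\}/2$ and $p_-=u'(y)-u'(x)$. Factoring $z^2-z'^2$ gives the
identity
\[
r=\{p_+\delta-u(y)+u(x)\}
-\Big(\frac{\varsigma^2}4+\frac{\epsilon^2}{\varsigma^2}\Big)p_+p_-
+\epsilon\Big(\frac{\delta p_-}{\varsigma^2}-p_+^2-\frac{p_-^2}4\Big).
\]
The first bracket is $O(|\delta|^3)$. So, with
$r_0=\epsilon\{u''(x)z^2-u'(x)^2\}$,
\[
r-r_0=O_*(\sigma^3+|\epsilon|\sigma+\epsilon^2/\sigma)=O_*(d^{-1/2+2\iota}\omega).
\]
Here $Er_0=0$ and $Er_0^2=\epsilon^2\{v+2\nu(u''^2)\}$.

We find $Er$ by the device of \citet{Beskos} and \citet{VK}. The map
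$(x,z)\mapsto(y,z')$ preserves volume, and its inverse is the same map with
$-\epsilon$. Hence $Ee^r=1$, and $E|r|^3e^r$ equals $E|r|^3$ computed at
$-\epsilon$. Expanding the exponential gives
$Er=-\frac12Er^2+O(d^{-3/2+3\iota})$. For small $\iota$ it follows that
\begin{equation}\label{eq:R1}
R_1\approx\epsilon\sum_i\{u''(X_i)Z_i^2-u'(X_i)^2\}
-\tfrac12d\epsilon^2\{v+2\nu(u''^2)\},
\end{equation}
with an error $O_*(d^{-c})$ whose constants do not depend on
$(\varsigma,\epsilon)$.

All moments are controlled, so the largest error on a grid of polynomially
many parameter values is $O_*(d^{-c/2})$. The supremum of the gradient of the
error in $(\varsigma,\epsilon)$ is $O_*(d^C)$. With a fine enough grid, the
supremum of the error over the whole range is therefore $\approx0$. The random
parameters leave this range only on a negligible event. Thus \eqref{eq:R1}
holds for them too.

\paragraph{Step 4: the term $R_2$.}
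Apply \eqref{eq:a} to $u'^2$ and to $u$, and use $R_1=O_*(1)$. This gives
\[
\sqrt d\,\varrho\approx\kappa A,\qquad
d^{-1/2}(\|Z'\|^2-d)\approx d^{-1/2}\sum_i(Z_i^2-1)-2\cI A .
\]
Also $R_2\approx-\varrho(\|Z'\|^2-d)-d\varrho^2$. Adding the pieces, we obtain
\begin{equation}\label{eq:R}
R(X,Y)\approx-AS_\zeta(X)+AQ-\tfrac12(v+\beta^2)A^2-2bA/\tau^2,
\end{equation}
where $Q=d^{-1/2}\sum_i\{u''(X_i)-\kappa\}(Z_i^2-1)$.

\paragraph{Step 5: conclusion.}
We use the Wasserstein form of the Berry--Esseen theorem
\citep[Chapter~4]{CGS}. It says that a sum of independent centred variables
$Q_i$ is within $W_1$-distance $C\sum E|Q_i|^3/\sum EQ_i^2$ of the centred
normal law with the same variance. Given $X$, the variable $Q$ is independent
of $A$. It is therefore within $Cd^{-1/2}$ of $\mathrm N(0,\beta_X^2)$, where
$\beta_X\approx\beta$. The function $r\mapsto1\wedge e^r$ is Lipschitz. By
\eqref{eq:R}, the acceptance probability $a_d(x)$ from $x$ satisfies
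\begin{equation}\label{eq:acc}
a_d(X)\approx a(S_\zeta(X)).
\end{equation}

By \eqref{eq:a}, $S_\zeta(Y)\approx S_\zeta(X)+vA$, and
$S_\psi(Y)\approx S_\psi(X)$ for $\psi\in\cP\cap\cH$. The argument for
\eqref{eq:acc} then shows, for bounded Lipschitz $G$, that
\[
E[G(S_\zeta(X_1))\mid X_0]-KG(S_\zeta(X_0))\to0\quad\text{in }L^1 .
\]
The function $KG$ is again bounded and Lipschitz. Induction on $n$ and the
central limit theorem at time $0$ give the convergence in distribution.
Moments converge because $S_\phi(X_k)=O_*(1)$. \qed

\section{Proof of Theorem~\ref{thm:slow}}
\label{app:slow}

We prove convergence of resolvents. Dirichlet forms were used for scaling
limits of the random walk sampler by \citet{ZBK}. Here the fast variable must
also be averaged out.

Keep the notation of Appendix~\ref{app:fast}. Let $P$ be the transition
operator on $L^2(f)$, and let $m(x,y)=f(x)q(x,y)\wedge f(y)q(y,x)$. Then
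$\int m(x,y)\,dx=f(y)a_d(y)$, and
\[
\cE(F,F')=\langle F,(I-P)F'\rangle
=\tfrac12\iint\{F(y)-F(x)\}\{F'(y)-F'(x)\}\,m(x,y)\,dx\,dy .
\]
Call a sequence $F=F_d$ \emph{slow} if $\|F\|_2=O(1)$ and $\cE(F,F)=O(t)$.

\begin{lemma}\label{lem:avg}
Let $F$ be slow and let $\chi\in\cP\cap\cH$. Let $G$ be continuous, of at most
linear growth, and centred under $\mathrm N(0,v)$. Then
$\langle F,G(S_\zeta)\rangle\to0$ and $\langle F,G(S_\zeta)S_\chi\rangle\to0$.
\end{lemma}

\begin{proof}
Let $F'$ be either of the two functions. For fixed $k$,
$\|F-P^kF\|_2\le k\sqrt{2\cE(F,F)}\to0$. So for fixed $n$ we may replace $F'$
by $n^{-1}\sum_{k<n}P^kF'$. By Jensen's inequality and Theorem~\ref{thm:fast},
\[
\limsup_d\langle F,F'\rangle^2\le C\lim_dE\Big\{\frac1n\sum_{k<n}F'(X_k)\Big\}^2
\le C'E\Big\{\frac1n\sum_{k<n}G(W_k)\Big\}^2 .
\]
The right side tends to zero as $n\to\infty$, by Lemma~\ref{lem:basic} and the
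mean ergodic theorem.
\end{proof}

\begin{lemma}\label{lem:gen}
If $F$ is slow and $\psi\in\cP\cap\cH$, then
$t^{-1}\cE(F,S_\psi)+\frac\alpha2\langle F,S_{L\psi}\rangle\to0$.
\end{lemma}

\begin{proof}
Write $\Psi=S_\psi$ and $D=\nabla\Psi\cdot\nabla$. Note that
$\dv(f\nabla\Psi)=fS_{L\psi}$. Since $\nu(\psi'')=0$ by \eqref{eq:ibp}, also
$\dv\nabla\Psi=S_{\psi''}$. Define
\[
B(x,y)=-\dv_y\{m(x,y)\nabla\Psi(y)\}/m(x,y).
\]
The function $m$ is locally Lipschitz except where $x$ or $y$ is the mode, and
almost every line misses this set. Moreover $\|\nabla\log m\|$ is bounded by a
polynomial in $\|x\|$, $\|y\|$, $1/\|V(x)\|$ and $1/\|V(y)\|$, whose degree
does not depend on $d$. Both marginals of $m$ are at most $f$. So for each $p$
and all large $d$, we have $m\in W^{1,1}$, $\nabla\log m\in L^p(m)$ and
$\nabla a_d\in L^p(f)$. This justifies the integrations by parts below.

\medskip\noindent\emph{Step 1.} We show that, with norms taken under $m$,
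\begin{equation}\label{eq:score}
\sigma B(x,y)\approx\{\Psi(y)-\Psi(x)\}/\sigma=O_*(1).
\end{equation}
Almost everywhere, $m$ and its gradient agree with those of one of the two
densities in its definition. It suffices to prove \eqref{eq:score} with $m$
replaced by each density in turn. Under $f(x)q(x,y)$, \eqref{eq:a} gives
$\{\Psi(Y)-\Psi(X)\}/\sigma\approx N_{\psi'}$.

For the density $f(x)q(x,y)$, differentiation in $y$ gives
\[
\sigma B=c_X^{-1}\nabla\Psi(Y)\cdot Z+O_*(1)\,\nabla\Psi(Y)\cdot g(X)
-\sigma S_{\psi''}(Y).
\]
The first term is $\approx N_{\psi'}$ by \eqref{eq:b}. The second is
$\approx0$ because $\nu(\psi'u')=0$, and the third is $O_*(\sigma)$.

For the other density, exchange the names of $x$ and $y$. Since
$\sigma S_{L\psi}(X)\approx0$, we must show that
$\sigma D_x\log q(X,Y)\approx\{\Psi(Y)-\Psi(X)\}/\sigma$. Given $\xi$, the
proposal density $q_\xi$ is normal with covariance $\sigma_x^2I_d$ and mean
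$\mu_\xi(x)=x-hV(x)+\sqrt{s-1}\,\xi c_xg(x)$. Hence
\[
\sigma D_x\log q_\xi(X,Y)=c_X^{-1}Z\cdot D\mu_\xi(X)
+\sigma(\|Z\|^2-d)\,D\log c_X .
\]
Here $D\log c_X=O_*(d^{-1/2})$. The vector $D\mu_\xi(X)-\nabla\Psi(X)$ is
independent of $Z$ and has norm $O_*(\eta)$. So the display is
$\approx N_{\psi'}\approx\{\Psi(Y)-\Psi(X)\}/\sigma$. Its conditional
expectation given $(X,Y)$ is $\sigma D_x\log q(X,Y)$, and conditional
expectation contracts every $L^p$ norm. This proves \eqref{eq:score}.

\medskip\noindent\emph{Step 2.} Since $\int B(y,x)m(x,y)\,dx=0$, we have
\[
f(y)\,(a_dS_{L\psi}+Da_d)(y)=-\int\{B(x,y)+B(y,x)\}\,m(x,y)\,dx .
\]
By \eqref{eq:score}, $\sigma\{B(x,y)+B(y,x)\}\approx0$. Jensen's inequality
gives $\sigma Da_d\approx0$ under $f$.

We now introduce a weight that replaces $a_d$ by its limit. Choose
$\Gamma\in C_c^\infty(0,\infty)$ with $\Gamma(r)=1/r$ on $[1/2,2]$, and put
$k=\Gamma(a_d/a(S_\zeta))$. Note that
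$DS_\zeta\approx c_0:=\nu(\psi'\zeta')$. By \eqref{eq:acc},
Lemma~\ref{lem:basic} and the chain rule, $k\approx1$ and $\sigma Dk\approx0$.
Hence \eqref{eq:score} also holds for
\[
B_k(x,y)=k(y)B(x,y)-Dk(y)=-\dv_y\{mk\nabla\Psi\}/m .
\]
Since $F$ is slow, the Cauchy--Schwarz inequality gives
\begin{align*}
t^{-1}\cE(F,\Psi)&=\tfrac12\iint\{F(y)-F(x)\}B_k\,m\,dx\,dy+o(1)\\
&=-\tfrac12\langle F,\,a_dkS_{L\psi}+D(a_dk)\rangle+o(1).
\end{align*}
In the second line, the term with $F(x)$ vanishes on integrating over $y$.

\medskip\noindent\emph{Step 3.} The set where $|a_d/a(S_\zeta)-1|\ge1/2$ is
negligible. Outside it, $a_dk$ and $a(S_\zeta)$ agree, and so do their
gradients almost everywhere. All terms are $O_*(1/\sigma)$. Therefore
\[
a_dkS_{L\psi}+D(a_dk)\approx a(S_\zeta)S_{L\psi}+c_0a'(S_\zeta).
\]
Write $L\psi=\chi-(c_0/v)\zeta$, where $\chi\in\cP\cap\cH$. The right side
equals
\[
\alpha S_\chi+\{a(S_\zeta)-\alpha\}S_\chi
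+c_0\{a'(S_\zeta)-S_\zeta a(S_\zeta)/v\}.
\]
The function $a'(w)-wa(w)/v$ is centred under $\mathrm N(0,v)$, by
integration by parts. By Lemma~\ref{lem:avg}, the last two terms contribute
$o(1)$ when paired with $F$. The same lemma gives
$\langle F,S_\zeta\rangle\to0$, so $S_\chi$ may be replaced by $S_{L\psi}$.
\end{proof}

\paragraph{Resolvents.}
Let $\phi\in\cP$ be centred and let $\lambda>0$. Put
$\psi=(\lambda-\alpha L/2)^{-1}(\phi-c\zeta)$, with $c$ chosen so that
$\nu(\psi\zeta)=0$. This is possible because the resolvent is positive
definite. Then $\psi\in\cH$ and $\psi=(\lambda+\alpha\Lambda/2)^{-1}\Pi\phi$.

We check that $\psi\in\cP$. As $u$ is convex, two Langevin diffusions driven
by the same noise do not move apart. Comparison with a stationary copy shows
that $\psi$ grows at most polynomially. By the differential equation, $\psi$
is smooth and $L\psi$ grows at most polynomially. Since
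$(e^{-u}\psi')'=e^{-u}L\psi$, the function $e^{-u}\psi'$ has limits at
$\pm\infty$, and the growth bound on $\psi$ forces them to be zero. Thus
$\psi'(x)=-e^{u(x)}\int_x^{\pm\infty}e^{-u}L\psi$, which grows at most
polynomially by convexity. The equation then bounds the higher derivatives.

The sequence $F=\{\lambda+(I-P)/t\}^{-1}S_\phi$ is slow, because
$\lambda\|F\|_2^2+\cE(F,F)/t=\langle F,S_\phi\rangle$.
Lemmas~\ref{lem:gen} and~\ref{lem:avg} give
\begin{align*}
\nu(\phi\psi)=\langle S_\phi,S_\psi\rangle
&=\lambda\langle F,S_\psi\rangle+t^{-1}\cE(F,S_\psi)\\
&=\langle F,S_\phi-cS_\zeta\rangle+o(1)=\langle F,S_\phi\rangle+o(1).
\end{align*}
Let $\rho_d$ be the spectral measure of $S_\phi$ for $P$. We have proved that
\begin{equation}\label{eq:spec}
\int G\big((1-z)/t\big)\,\rho_d(dz)\to
\nu\big(\Pi\phi\cdot G(\alpha\Lambda/2)\Pi\phi\big)
\end{equation}
for $G(x)=1/(\lambda+x)$. These functions span a dense subspace of
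$C_0[0,\infty)$, and the mass of $\rho_d$ is constant. So \eqref{eq:spec}
holds for $G(x)=e^{-Tx}$.

Finally, let $n=\lfloor T/t\rfloor$. For each $\varepsilon>0$,
$z^n-e^{-T(1-z)/t}\to0$ uniformly on $[-1+\varepsilon,1]$. By
Theorem~\ref{thm:fast}, the moments of $\rho_d$ converge. Its weak limit is an
atom at $1$ plus a spectral measure of $K$, so by Lemma~\ref{lem:basic} it has
no atom at $-1$. Hence the covariance $\int z^n\rho_d(dz)$ has the stated
limit. \qed

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

For $\vartheta=(H,\varsigma)\in\real^2$, let $\nu_\vartheta$ be the law of
$(x,\,x-Hu'(x)+\varsigma z)$, where $x\sim\nu$ and $z\sim\mathrm N(0,1)$ are
independent. A superscript $T$ exchanges the two arguments of a function or
measure.

\begin{lemma}\label{lem:rigid}
If $\nu$ is not normal and $\nu_\vartheta=\nu_{\vartheta'}^T$, then
$\vartheta=\vartheta'=0$.
\end{lemma}

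\begin{proof}
Both marginals of $\nu_\vartheta$ must equal $\nu$. By absolute continuity,
$\varsigma$ and $\varsigma'$ are both zero or both nonzero. If they are
nonzero, the mixed derivatives of the log-densities give
\[
\{1-Hu''(x)\}/\varsigma^2=\{1-H'u''(y)\}/\varsigma'^2\quad\text{for all }x,y.
\]
As $u''$ is not constant, $H=0$. The second marginal then has a larger
variance than the first, which is a contradiction.

If both are zero, the map $\Theta(x)=x-Hu'(x)$ preserves $\nu$ and has the
smooth left inverse $y\mapsto y-H'u'(y)$. So $\Theta'$ never vanishes. If
$\Theta$ is increasing, it is the identity and $H=H'=0$. If it is decreasing,
then $H\ne0$ and $\Theta\circ\Theta$ is the identity, so $u'\circ\Theta=-u'$.
The function $j=u\circ\Theta-u=\log(-\Theta')$ then solves $j'=(e^j-1)u'$ and
vanishes at the mode. Hence $j\equiv0$ and $u''\equiv2/H$, which is again a
contradiction.
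\end{proof}

\paragraph{Step 1: test functions.}
By Lemma~\ref{lem:basic}(ii) and \eqref{eq:ode}, we can choose
$\chi,\psi,k\in C_c^\infty(\real)$ with
\begin{gather*}
\nu(\chi\zeta)=1,\qquad\nu(\psi\zeta)=0,\qquad\Cov_\nu(\psi,u)\ne0,\\
\nu(ku')=0,\qquad c_k:=\tfrac18\nu\big(k(3u'u''-5u''')\big)\ne0 .
\end{gather*}
Our aim is to bound the mean squared jump of $S_\psi$. Put
$w_\phi(x,y)=\phi(y)-\phi(x)$ for $\phi=\chi,\psi$, and
\[
w_2(x,y)=(y-x)^2,\qquad w_3(x,y)=(y-x)^3k\big((x+y)/2\big).
\]
Their means under $\nu_\vartheta$ are smooth functions of $(H,\varsigma^2)$.
With $e=|H|+\varsigma^2$, Taylor expansion gives
\begin{gather*}
\nu_\vartheta(w_\phi)=(\varsigma^2/2-H)\nu(\phi\zeta)+O(e^2),\qquad
\nu_\vartheta(w_2)=\varsigma^2+\cI H^2,\\
\nu_\vartheta(w_3)=\nu\big(-H^3ku'^3+3H^2\varsigma^2k'u'^2
-\tfrac{15}8H\varsigma^4k''u'+\tfrac5{16}\varsigma^6k'''\big)+O(e^4).
\end{gather*}
The quadratic terms of $\nu_\vartheta(w_3)$ vanish because
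$\nu(k')=\nu(ku')=0$. At $H=\varsigma^2/2$, repeated use of
$\nu(\phi')=\nu(\phi u')$ reduces the cubic term to $c_k\varsigma^6$.

\paragraph{Step 2: reading a transition in both directions.}
Write $(X,Y)=(X_0,X_1)$. This pair is exchangeable. Given $(X,Y)$, draw
$(Z',\vartheta')$ independently from the conditional law of $(Z,\vartheta)$
evaluated at $(Y,X)$. Then $X=Y-H'V(Y)+\varsigma'Z'$, and the joint law is
invariant under exchanging $(X,Z,\vartheta)$ with $(Y,Z',\vartheta')$.

Fix a disc in the $\vartheta$-plane, centred at zero. Fix also a finite list
of test functions, closed under $T$, consisting of the four above and some
members of $C_c^\infty(\real^2)$. Both are specified below. Let $M_0(X,Z)$ be
one plus the sum of the following quantities:
\begin{itemize}
\item for each listed $w$, the $C^3$ norm on the disc of
\[
\vartheta\mapsto d^{-1/2}\sum_i\{w(X_i,X_i-Hu'(X_i)+\varsigma Z_i)-\nu_\vartheta(w)\};
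\]
\item the absolute values of the centred sums, divided by $\sqrt d$, of
$\chi(X_i)$, $\psi(X_i)$, $X_i^2$, $u'(X_i)^2$, $u'(X_i)Z_i$ and $Z_i^2$.
\end{itemize}
By the Sobolev embedding $H^5\subset C^3$ and Rosenthal's inequality, every
moment of $M_0$ is bounded in $d$. Its law does not depend on the chain. Put
\[
M=M_0(X,Z)\vee M_0(Y,Z'),\qquad\mu=Md^{-1/2},\qquad\Omega=\{M\le d^{1/4}\}.
\]
As $|S_\psi(Y)-S_\psi(X)|\le2M$, the complement of $\Omega$ contributes
$O(1/d)$ to the mean squared jump. From now on we work on $\Omega$, with $d$
large.

We have $cd|\vartheta|^2\le\|Y-X\|^2\le Cd$, and likewise for $\vartheta'$.
So both lie in a disc depending only on $u$, and this is the disc we use. If a
listed $w$ vanishes to order $j\in\{0,1,2,3\}$ on the diagonal, then
\begin{equation}\label{eq:both}
\frac1d\sum_iw(X_i,Y_i)=\nu_\vartheta(w)+O(\mu|\vartheta|^j)
=\nu_{\vartheta'}(w^T)+O(\mu|\vartheta'|^j),
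\end{equation}
with absolute constants.

Let $\eta=|H|+\varsigma^2+|H'|+\varsigma'^2$. Fix $\eta_0\in(0,1)$ small
enough for Step~3, whose constants depend only on $u,\chi,\psi,k$. By
Lemma~\ref{lem:rigid} and compactness, there are finitely many
$w\in C_c^\infty(\real^2)$ for which
$\max_w|\nu_\vartheta(w)-\nu_{\vartheta'}(w^T)|$ is bounded away from zero
over all pairs in the disc with $\eta\ge\eta_0$. Include them in the list.
Since $\mu\le d^{-1/4}$, \eqref{eq:both} forces $\eta<\eta_0$.

\paragraph{Step 3: local estimates.}
The left side of \eqref{eq:both} is at most $2\mu$ in absolute value for
$w=w_\chi$. Hence $\nu_\vartheta(w_\chi)$ and $\nu_{\vartheta'}(w_\chi)$ are
$O(\mu)$. Also $\nu_\vartheta(w_2)-\nu_{\vartheta'}(w_2)=O(\mu)$. The map
$(H,\varsigma^2)\mapsto(\nu_\vartheta(w_\chi),\nu_\vartheta(w_2))$ has an
invertible derivative at zero. For small $\eta_0$ we obtain
\begin{equation}\label{eq:local}
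|H-H'|+|\varsigma^2-\varsigma'^2|\le C\mu,\qquad
|H-\varsigma^2/2|\le C(\mu+\eta^2),\qquad\eta\le C(\varsigma^2+\mu).
\end{equation}

The gradient of $\nu_\vartheta(w_\psi)$ in $(H,\varsigma^2)$ vanishes at zero,
so $|\nu_\vartheta(w_\psi)-\nu_{\vartheta'}(w_\psi)|\le C\eta\mu$. Average the
two expressions in \eqref{eq:both}, using $w_\psi^T=-w_\psi$ and
$|\vartheta|,|\vartheta'|\le\sqrt\eta$. This gives
\begin{equation}\label{eq:jump}
\{S_\psi(Y)-S_\psi(X)\}^2\le CM^2\eta .
\end{equation}

For $w_3$, \eqref{eq:both} gives
$|\nu_\vartheta(w_3)+\nu_{\vartheta'}(w_3)|\le C\mu\eta^{3/2}$. By
\eqref{eq:local}, each of these two means is
$c_k\varsigma^6+O(\mu\eta^2+\eta^4)$. Therefore
\[
\eta^3\le C(\varsigma^6+\mu^3)\le C'(\mu\eta^{3/2}+\eta^4+\mu^3).
\]
The term $\eta^4$ can be absorbed on the left, and so $\eta\le C\mu^{2/3}$.
With \eqref{eq:jump}, this proves
\[
\cE(S_\psi,S_\psi)=\tfrac12E\{S_\psi(Y)-S_\psi(X)\}^2\le Cd^{-1/3}.
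\]

\paragraph{Step 4: the driftless case.}
Now $\eta^2\le C\mu$. So \eqref{eq:local} gives $|H-\varsigma^2/2|\le C\mu$
and $\eta\le C(|H|+\mu)$. Only accepted moves contribute to $\cE$, and for
them $\varsigma=c_X\sqrt t$.

If $s\le1$, the proposal is obtained by shrinking the component of
$\varsigma Z$ along $g(X)$. Then
$|H|\le|\varsigma|\,|V(X)\cdot Z|/\|V(X)\|^2\le C\mu$.

If $s>1$, use the exchange symmetry to restrict to $\{M=M_0(X,Z)\}$, at the
cost of a factor $2$. Given $(X,Z)$, the proposed value of $H$ is centred
normal. Its density $p$ satisfies $|y|p(y)\le1$, whatever its variance. Thus
\[
E\big[\,|H|\,;\ |H-c_X^2t/2|\le CM_0d^{-1/2}\ \big|\ X,Z\big]\le2CM_0d^{-1/2}.
\]
In both cases \eqref{eq:jump} gives $\cE(S_\psi,S_\psi)\le Cd^{-1/2}$.

\paragraph{Step 5: conclusion.}
The spectral theorem gives
$\|P^nS_\psi-S_\psi\|_2^2\le2n\,\cE(S_\psi,S_\psi)$. By reversibility,
\[
\Cov\{S_u(X_0),S_u(X_{2n})\}=\|P^nS_u\|_2^2
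\ge\frac{\langle S_u,P^nS_\psi\rangle^2}{\Var_\nu(\psi)} .
\]
Since $\langle S_u,S_\psi\rangle=\Cov_\nu(u,\psi)\ne0$, the right side is
bounded below as long as $n\,\cE(S_\psi,S_\psi)$ is smaller than a suitable
constant. Finally, the Cauchy--Schwarz inequality gives
\[
\mathrm{ACT}(\log f)=\frac{2\langle S_u,(I-P)^{-1}S_u\rangle}{\Var_\nu(u)}-1
\ge\frac{2\Cov_\nu(u,\psi)^2}{\Var_\nu(u)\,\cE(S_\psi,S_\psi)}-1,
\]
where the inner product may be infinite. The bounds of Steps~3 and~4 complete
the proof. \qed

\end{document}
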